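# On the constant in the eigenvalue bound for convex subgraphs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Many of the sets one wishes to sample consist of the lattice points of a polytope, and the simplest way to explore such a set is to walk on it with a fixed list of short moves. For Brownian motion in a convex body of diameter $D$, convexity alone gives a relaxation time of at most order $D^2$, in every dimension [PW60]. Chung, Graham and Yau [CGY] based their analysis of contingency tables and knapsacks on a lattice version of this fact. One of its hypotheses is easy to overlook: the convex set must contain a ball of radius one third of an edge around each of its lattice points. We call such a radius a *clearance*.

In this paper we ask how much this hypothesis is worth. Assuming that the walk is irreducible, we show that any fixed positive clearance gives convergence in $O(D^2)$ steps, on any lattice graph. We then determine how the worst relaxation time, divided by $D^2$, grows with the dimension $N$ for the grid $\mathbb Z^N$. If the clearance is at least $1/\sqrt2$, this ratio is exactly $N$. For every smaller fixed positive clearance, including $1/3$, it is $2^{2^{\Theta(N)}}$.

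Thus the general inequality of [CGY] holds for irreducible walks, but not with the constant proposed there. For clearance $1/3$, the constant remains doubly exponentially small even for well-rounded polytopes whose volume counts their lattice points almost exactly.

The closest earlier results concern fixed dimension. Diaconis and Saloff-Coste proved that order diameter squared steps suffice for connected convex sets in $\mathbb Z^2$ [DS96] and for contingency tables of fixed size [DS95]. Virág [V98] did so in $\mathbb Z^N$, for a notion of convexity introduced for that purpose. Stanley and Windisch [SW18] compared graph distance with Euclidean distance when the moves form a Markov basis, i.e., connect the lattice points for every right-hand side. We assume only that the one set in question is connected by the walk.

Our methods come from the theory of vector addition systems. The lower bound on the eigenvalue adapts an argument of Rackoff [R78]. The examples use the repeated squaring of Lipton [L76] and Mayr and Meyer [MM82]. In their constructions only the configurations reachable from a chosen start matter. Here *every* lattice point of the polytope has to be reachable, and this must be arranged without creating a short cut.

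## 2. Background

A *lattice graph* $\Gamma$ has vertex set $\mathbb Z^N$ and edges $\{x,x+g\}$, $g\in\mathcal K$, where $\mathcal K=-\mathcal K$ is a finite set of nonzero vectors. The *grid* is the case $\mathcal K=\{\pm e_1,\dots,\pm e_N\}$. Throughout, $S\subset\mathbb Z^N$ is finite, $|S|\ge2$, and $D$ is the Euclidean diameter of $S$.

Let $E'$ be the set of edges with at least one end in $S$. The *Neumann eigenvalue* of $S$ is

$$\lambda_S=\inf_f\frac{\sum_{\{x,y\}\in E'}(f(x)-f(y))^2}{|\mathcal K|\sum_{x\in S}(f(x)-\bar f)^2},\tag{1}$$

where $\bar f$ is the mean of $f$ on $S$. The *Neumann walk* $P$ goes to a random neighbor and, if this lies outside $S$, continues at once to a random neighbor in $S$. The matrix $P$ is symmetric. Minimizing the numerator of (1) over the values of $f$ outside $S$ gives $|\mathcal K|\sum_S f\cdot(I-P)f$, so $\lambda_S$ is the spectral gap of $P$. For the lazy walk $\overline P=(I+P)/2$, put

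$$\Delta(t)=\max_{x,y}\big|\,|S|\,\overline P^{\,t}(x,y)-1\big|.$$

A *hop* is a displacement by a vector of $\mathcal K\cup(\mathcal K+\mathcal K)$. Each step of $P$ is a hop, and each hop between points of $S$ can be made in at most two steps. We call $S$ *irreducible* if it is connected by hops, which is equivalent to $\lambda_S>0$. Every connected induced subgraph is irreducible.

We will use three known facts. Here and below, $\|\cdot\|$ is the maximum norm on $\mathbb R^N$.

(i) [CGST86] Let $A$ be an integer matrix with $N$ columns whose subdeterminants are at most $\delta$ in absolute value. If $Ax\le\beta$ has an integer solution, then every real solution is within $N\delta$ of an integer solution in the maximum norm.

(ii) (Steinitz's lemma [GS80]) Vectors of norm at most $\delta$ in $\mathbb R^N$ with sum zero can be ordered so that all partial sums have norm at most $N\delta$. If the sum only has norm at most $\delta$, the same holds with $2N\delta$: append the negative of the sum, and rotate the ordering to put it last.

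(iii) (cf. [CFM94]) If $S$ is irreducible and has two points more than $d\ge1$ hops apart, then

$$\lambda_S\le\frac{\ln^2(2|S|)}{2d^2}.\tag{2}$$

Indeed, a rescaled Chebyshev polynomial $p$ of degree $d$ has $p(0)=1$ and $|p|\le2e^{-d\sqrt{2\lambda_S}}$ on $[\lambda_S,2]$. Since $p(I-P)$ has a zero entry, $1/|S|\le 2e^{-d\sqrt{2\lambda_S}}$.

## 3. The set-up and the results

We say that $S$ has *clearance* $\eta$ if every lattice point at Euclidean distance at most $\eta$ from $\operatorname{conv}S$ belongs to $S$. Equivalently, $S=M\cap\mathbb Z^N$ for a convex set $M$ containing the closed ball of radius $\eta$ about each point of $S$.

For the grid, inequality (19) of [CGY] asserts that when $\eta=1/3$,

$$\lambda_S\ge\frac{c_0}{(N\operatorname{diam}M)^2}\cdot\frac{|S|}{\operatorname{vol}M}.\tag{3}$$

The formula in the Appendix of that paper gives $c_0=1/100$. Some connectivity has to be assumed, since $\{(0,0,0),(1,1,1)\}$ has clearance $1/3$ and eigenvalue $0$. We therefore define

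$$c(N,\eta)=\inf\{\lambda_SD^2:\ S\text{ is irreducible in the grid }\mathbb Z^N\text{ and has clearance }\eta\}.$$

**Theorem 1.** *(a) If $1/\sqrt2\le\eta<1$, then $c(N,\eta)=1/N$.*

*(b) If $0<\eta<1/\sqrt2$, then $c(N,\eta)>0$ for all $N$. There is $a=a(\eta)>0$ such that, for all sufficiently large $N$,*

$$2^{-5^N}\le c(N,\eta)\le2^{-2^{aN}}.$$

The lower bound comes from a result about arbitrary moves.

**Theorem 2.** *Let the entries of the integer matrix $A$ and of the vectors in $\mathcal K$ be at most $h$ in absolute value. If $S=\{x\in\mathbb Z^N:Ax\le\beta\}$ is finite and irreducible, then*

$$\lambda_S\ge\frac1{CD^2},\qquad\text{and}\qquad\Delta(t)\le\epsilon\ \text{ for }\ t\ge CD^2\ln\frac2\epsilon,\quad 0<\epsilon<1,$$

*where $C=(2Nh)^{O(N^24^N)}$ does not depend on $\beta$. The same conclusions hold for every irreducible $S$ with clearance $\eta>0$, with $C$ depending only on $\Gamma$ and $\eta$.*

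In the applications of (3), the set $M$ also contains a large ball. This does not help.

**Theorem 3.** *There is $a>0$ such that, for all large $N$, the grid $\mathbb Z^N$ has a connected induced subgraph $S$ with clearance $1/3$ and*

$$D\ge2^{2^{aN}},\qquad\lambda_S\le D^{-4+o(1)}.$$

*Its convex hull contains a ball of radius $D/(32\sqrt N)$, and the $\frac13$-neighborhood $M$ of the hull satisfies $|S|/\operatorname{vol}M=1+o(1)$.*

In (3) the balls about the points of $S$ are disjoint, so $|S|/\operatorname{vol}M\le2^{O(N\log N)}$. Hence the best $c_0$ for irreducible sets in the grid is $2^{-2^{\Theta(N)}}$.

## 4. What clearance does to a convex set

We begin with the case that can be handled directly.

**Proof of Theorem 1(a).** If $x$ and $x\pm e_i\pm e_j$ lie in $S$, with $i\ne j$, then so do the other two corners of their square, which are at distance $1/\sqrt2$ from its center. The midpoint of a hop $\pm2e_i$ also lies in $S$. Thus $S$ is connected, and consecutive edges of a path in $S$ may be interchanged if they are not parallel.

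After cancelling opposite edges, any two points of $S$ are joined by a monotone path whose edges may be taken in any order. So $S$ contains the box spanned by any two of its points, and is itself a box.

A vertex outside a box has at most one neighbor in it. Hence, if the longest side has $m\ge2$ points,

$$\lambda_S=\frac2N\sin^2\frac\pi{2m}\ge\frac4{Nm^2}\ge\frac1{ND^2}.$$

Equality holds for a single edge. ∎

A smaller clearance still restricts the directions of the facets.

**Claim 1.** If $S$ has clearance $\eta>0$, then $S=\{x\in\mathbb Z^N:Ax\le\beta\}$ for an integer matrix $A$ with entries at most $N!\,q^{N^2}$ in absolute value, where $q=\lceil\sqrt N/\eta\rceil$.

**Proof.** Let $x$ be a vertex of $K=\operatorname{conv}S$, let $g$ be the primitive vector along an edge at $x$, and put $G=\|g\|$. Suppose $G>q^N$. By the pigeonhole principle, some $jg/G$ with $0<j<G$ differs from a lattice point $w$ by less than $1/q$ in each coordinate.

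Both $x+w$ and $x+g-w$ are within $\eta$ of the edge, so they lie in $S$. Their midpoint is on the edge, which is a face of $K$, so both are on the edge. Thus $w$ is an integer multiple of $g$. This is impossible, since $|w_i|=j$ when $|g_i|=G$. Hence $G\le q^N$.

Let $d=\dim K$, and complete $d$ independent edge directions to a basis of $\mathbb R^N$ with unit coordinate vectors. Omitting these unit vectors one at a time gives the directions of hyperplanes which cut out the affine hull of $K$. Each facet lies in a hyperplane parallel to $d-1$ independent edge directions and all of the chosen unit vectors. Cramer's rule now bounds the normals. ∎

The last sentence of Theorem 2 therefore follows from the first part. So do the positivity and the lower bound in Theorem 1(b), since for fixed $\eta$ we get $\log C=O(N^44^N\log N)$.

## 5. Bounding the eigenvalue from below

Here we prove Theorem 2. In this section, paths are made of hops and distances are in the maximum norm.

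We may assume that $h$ and $\beta$ are integral and that the rows $a_i$ of $A$ are distinct and nonzero. The *slacks* are $s_i(x)=\beta_i-a_i\cdot x$. Put

$$r=N\cdot N!\,h^N,\qquad X=\max\{(2h+1)^N,\ 2r+1,\ 4Nh^2\}.$$

There are at most $X$ rows. A hop changes a slack by at most $X$, and a displacement of norm $\rho$ changes it by at most $X\rho/4$. By (i), every point of $\operatorname{conv}S$ is within $r$ of $S$.

For a subspace $U$, let $S_U$ consist of the lattice points satisfying $s_i\ge0$ for all $a_i\in U$. This set contains $S$ and is invariant under translation by $\Lambda_U=U^\perp\cap\mathbb Z^N$.

The next claim is Rackoff's argument, with the graded thresholds of [KMSSW23]. We induct on a dimension rather than on the number of constraints; bounds of this kind for vector addition systems appear in [CGOSZ26].

**Claim 2.** Let $T\ge X$ be an integer and $J$ a set of indices. If $x\in S$ is joined in $S$ to a point with $s_i\ge T$ for all $i\in J$, then it is joined to such a point by at most $(3T^2)^{2^N}$ hops.

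**Proof.** Call a point of $S_U$ a *$U$-goal* if $s_i\ge T$ whenever $i\in J$ and $a_i\in U$. Define $L_0=0$, $\Pi_0=1$, and

$$B_j=T+XL_{j-1},\qquad\Pi_j=XB_j\Pi_{j-1},\qquad L_j=L_{j-1}+\Pi_j.$$

We show by induction on $d=\dim U$ that a point which can reach a $U$-goal in $S_U$ can do so within $L_d$ hops. For $d=0$ every point is a goal.

Call $y\in S_U$ *low* if there are independent $a_{i_1},\dots,a_{i_d}\in U$ with $s_{i_j}(y)<B_j$ for all $j$. The low points lie in at most $\Pi_d$ cosets of $\Lambda_U$. A shortest path to a goal never revisits a coset, since otherwise we could translate its tail. So we are done if all its points are low.

Otherwise, the first point $y$ which is not low is reached within $\Pi_d$ hops. Try to choose the $a_{i_j}$ for $y$ one after another. This fails at some stage $j\le d$. If $U'$ is the span of the $j-1$ rows already chosen, then $s_i(y)\ge B_j$ for all $a_i\in U\setminus U'$.

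The rest of the path leads from $y$ to a $U'$-goal in $S_{U'}$. By induction there is such a path with at most $L_{j-1}$ hops. Along it, the slacks with $a_i\in U\setminus U'$ remain at least $T$. Hence it lies in $S_U$ and ends at a $U$-goal, completing the induction.

Finally, $L_j\le2\Pi_j$, and so $\Pi_j\le3T^2\Pi_{j-1}^2$. Thus $L_N\le3T^2\Pi_N\le(3T^2)^{2^N}$. ∎

**Claim 3.** Any $x,y\in S$ with $\|x-y\|\le X$ are joined by a path in $S$ which stays within $R=X^{9\cdot4^N}$ of $x$.

**Proof.** We first separate the narrow directions of $S$ from the wide ones. Let $w_i=\max_Ss_i$, $Q_0=1$ and $Q_{j+1}=X^4Q_j^2$. Choose independent rows $a_{i_1},a_{i_2},\dots$ with $w_{i_{j+1}}<X^4Q_j$ for as long as possible. Suppose we obtain $d$ rows, with span $U$, and put $Q=Q_d$. Then

- $S$ meets at most $Q$ cosets of $\Lambda_U$;
- $w_i\ge X^4Q$ whenever $a_i\notin U$;
- $X^4Q\le X^{4\cdot2^N}$.

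*Step 1. Any $z,z'\in S$ with $\|z-z'\|\le X$ are joined in $S_U$ by a path staying within $2X^2Q$ of $z$.*

Work in $Y=S+\Lambda_U\subset S_U$. Each coset in $Y$ can be reached from $z$, and a shortest path to it has fewer than $Q$ hops. Fix one such path for each coset, and write $\hat p$ for the end of the path to the coset of $p$. In particular $\hat z=z$.

For a hop $p\to p'$ in $S$, put

$$v=(p'-\hat p')-(p-\hat p)\in\Lambda_U.$$

Then $z$ is joined to $z+v$ in $Y$ by fewer than $2Q$ hops: go to $\hat p$, hop to $\hat p'+v$, and follow a translate of the path to $\hat p'$ backwards.

Summing along any path from $z$ to $z'$ in $S$ expresses $z'-\hat z'$ as a sum of such vectors $v$. The terms and their sum all have norm at most $X+4hQ\le2XQ$. By (ii), we can order the terms so that the partial sums have norm at most $4NXQ\le X^2Q$. Concatenate translates of the corresponding paths in this order, and finish with a translate of the path to $\hat z'$. This proves Step 1.

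*Step 2. Moving away from the other constraints.*

Let $T=X^3Q$. The value of a nonnegative affine function at the centroid of a polytope in $\mathbb R^N$ is at least $1/(N+1)$ of its maximum. So the centroid of $\operatorname{conv}S$ has $s_i\ge2T$ for all $a_i\notin U$, and at a point of $S$ within $r$ of it these slacks are at least $T$.

Since $S$ is irreducible, Claim 2 joins $x$ and $y$ to points $x'$ and $y'$ at which all these slacks are at least $T$. Each path has at most $(3T^2)^{2^N}\le X^{8\cdot4^N}$ hops.

Divide the segment from $x'$ to $y'$ into pieces of length at most $1$, and replace each division point by a point of $S$ within $r$ of it. Consecutive points are within $X$ of each other, and they satisfy $s_i\ge T/2$ for $a_i\notin U$. Join them by Step 1. On these paths a slack changes by at most $(X/4)\cdot2X^2Q=T/2$, so the paths lie in $S$.

The whole route stays within $X+2hX^{8\cdot4^N}+r+2X^2Q\le R$ of $x$. ∎

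**Proof of Theorem 2.** We follow the method of paths and Nash inequalities in [DS96]. Let $\nu=(2R+2h+1)^N$ and $H=\lceil D\rceil\le2D$. Norms and inner products of functions refer to the uniform probability measure on $S$.

Extend $f:S\to\mathbb R$ so as to minimize the numerator $\mathcal E$ of (1). Let $e(z)$ be the part of $\mathcal E$ coming from edges with both ends within $R+h$ of $z$. Then $\sum_ze(z)\le\nu\mathcal E$. Claim 3 and the Cauchy–Schwarz inequality along a simple path in $E'$ give

$$(f(z)-f(z'))^2\le\nu\,e(z)\qquad\text{for }z,z'\in S,\ \|z-z'\|\le X.$$

For $x,y\in S$ and integers $0\le t\le H$, choose $z_t(x,y)\in S$ within $r$ of $x+\frac tH(y-x)$, with $z_0=x$ and $z_H=y$. Consecutive points are within $X$ of each other. One of $x,y$ has weight at least $1/2$ in this combination. So for given $t$ and $z$, at most $(4r+1)^N|S|\le\nu|S|$ pairs have $z_t(x,y)=z$.

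Let $f_t(x)$ be the average of $f(z_t(x,y))$ over $y$. Telescoping and applying Cauchy–Schwarz again,

$$\|f-f_t\|_2^2\le C_1t^2\langle f,(I-P)f\rangle,\qquad C_1=|\mathcal K|\nu^3.\tag{4}$$

Since $f_H=\bar f$, we obtain $\lambda_S\ge1/(C_1H^2)$.

Now let $f$ be a probability density and $t\ge1$. For given $x$ and $z$, at most $(2rH/t+1)^N\le\nu(H/t)^N$ points $y$ have $z_t(x,y)=z$. Hence $f_t\le\nu(H/t)^N$, and

$$\|f\|_2^2\le\|f\|_2\|f-f_t\|_2+\nu(H/t)^N.$$

If $\|f\|_2^2\ge\theta_t:=2\nu(H/t)^N$, then this and (4) yield

$$\|\overline Pf\|_2^2\le\langle f,\overline Pf\rangle\le\Big(1-\frac1{8C_1t^2}\Big)\|f\|_2^2.$$

A point mass has $\|f\|_2^2=|S|\le\theta_1$. For $t=2,4,8,\dots\le H$, the descent from $\theta_{t/2}$ to $\theta_t$ takes at most $8NC_1t^2$ steps. So after $11NC_1H^2$ steps we have $\|f\|_2^2\le2^{N+1}\nu$. Each further step multiplies $\|f-1\|_2^2$ by at most $e^{-\lambda_S}$.

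Finally, $\Delta$ is nonincreasing, and $\Delta(2s)$ is at most the largest value of $\|f-1\|_2^2$ at time $s$. Since $\log C_1=O(N^24^N\log 2Nh)$, the theorem follows. ∎

## 6. A machine that never jams

We turn to the examples. Let $b_1=1$ and $b_{j+1}=b_j(b_j+1)$, so that $b_n\ge2^{2^{n-2}}$ for $n\ge2$.

Our machine has levels $0,1,\dots,n$. Level $0$ has two *rooms*, numbered $1$ and $5$. Each level $j\ge1$ has five rooms $1,\dots,5$, five *passages* $12,23,33,34,45$, and two integer counters $u_j,v_j$. A *position* specifies the counters and places tokens in rooms and passages, subject to the following linear conditions:

- level $n$ has exactly one token;
- the number of tokens on level $j-1$ equals the number in the passages of level $j$;
- $0\le u_j,v_j\le b_j$;
- $u_j$ is at least the number of tokens in passage $33$ of level $j$.

The following moves and their inverses are allowed whenever they lead from a position to a position.

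1. Move the token of level $j$ from room $k$ into a passage $kl$, and put a token in room $1$ of level $j-1$.
2. Remove a token from room $5$ of level $j-1$, and move the token of level $j$ from passage $kl$ into room $l$. If $kl=33$, also subtract $1$ from $u_j$.
3. With a token in room $1$ or $5$ of level $j\ge1$, add $1$ to $u_j$ or to $v_j$.
4. With a token in room $2$ or $4$ of level $j$, transfer a unit from $v_j$ to $u_j$.
5. (A *tick*.) With a token in room $3$ of level $j$, transfer a unit from $v_j$ to $v_{j+1}$; if $j=n$, discard the unit. On level $0$, a tick moves the token from room $1$ to room $5$ and adds $1$ to $v_1$.

Let $G_n$ be the resulting graph on positions. A position is *initial* or *final* if the top token is in room $1$ or room $5$, respectively.

**Claim 4.** $G_n$ is connected, and every path from an initial to a final position has length at least $b_{n+1}$.

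**Proof.** Let $G_j^+$ be the machine with levels $0,\dots,j$ in which the top ticks go into an extra counter $o=v_{j+1}\in[0,b_{j+1}]$. We prove by induction that in $G_j^+$:

(A) every position is joined to an initial or a final position;

(B) two initial positions are joined if and only if they have the same $o$, and likewise for two final positions;

(C) an initial position is joined to a final one if and only if $o=0$ in the first and $o=b_{j+1}$ in the second.

This is clear for $j=0$. Let $j\ge1$, and write $b,u,v$ for $b_j,u_j,v_j$.

While the top token is in a passage, $u$ and $o$ are fixed, and the lower levels together with $v$ form a copy of $G_{j-1}^+$. The token can leave backwards whenever this copy is initial, and forwards whenever it is final. (For passage $33$ this uses $u\ge1$.) By (A), we can therefore always bring the top token into a room.

Every room adjoins a passage other than $33$, which can always be entered. So by (B) the lower counters can be changed at will, and we need only record the room, the pair $(u,v)$, and $o$. By (B) and (C), a visit to a passage has no effect on this record unless the passage is crossed. Crossing forwards takes $(u,0)$ to $(u,b)$, or to $(u-1,b)$ in passage $33$.

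Ignore $o$ for the moment. The pairs in room $3$ form a single path

$$Z:\quad(b,b),(b,b-1),\dots,(b,0),(b-1,b),\dots,(0,0),$$

which contains $b(b+1)=b_{j+1}$ ticks. In each of rooms $2$ and $4$, the pairs fall into paths $u+v=\sigma$, where $0\le\sigma\le2b$.

- In room $2$, such a path is attached to room $1$ exactly when $\sigma\ge b$. It is attached to $Z$, at $(\sigma,b)$, exactly when $\sigma\le b$.
- In room $4$, it is attached to $Z$, at $(\sigma-b,0)$, exactly when $\sigma\ge b$. It is attached to room $5$ exactly when $\sigma\le b$.

Rooms $1$ and $5$ are each connected by move 3. Contracting each to a point, we get a tree. All $b_{j+1}$ ticks lie on its path from room $1$ to room $5$, and all point towards room $5$.

Let $\tau$ be the number of ticks between room $1$ and the current vertex. Then $o-\tau$ is invariant, and (B) and (C) follow. If $o-\tau\ge0$ we can walk to room $1$, and otherwise to room $5$, keeping $o$ in its range. This gives (A).

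The same tree for $j=n$, with no counter $o$, proves the claim. ∎

## 7. Slow convex subgraphs

We now place $G_n$ in the grid.

**Claim 5.** For $q\ge3$ and $n\ge2$, there is a connected induced subgraph $S_0$ of a grid of dimension $O(qn)$ with the following properties.

(a) Its coordinates are $O(b_n)$. It is the set of integer solutions of a system of integral inequalities, each having at most four nonzero coefficients, all $\pm1$.

(b) It has clearance $\eta$ for every $\eta<\sqrt{(q-1)/(2q)}$.

(c) Some coordinate $x_*$ takes exactly the values $0$ and $1$ on $S_0$, and some point of $S_0$ is at least $b_n^2/2$ hops from every point with $x_*=1$.

**Proof.** The positions form a set $\Omega\subset\mathbb Z^{O(n)}$ defined by $O(n)$ inequalities, each with boundedly many coefficients $\pm1$. There are $O(n)$ moves, and each coordinate is changed by boundedly many of them. Move $t$ adds a fixed vector $g_t$, which has bounded support and entries $0,\pm1$.

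Let $\Omega_t$ be the set of positions at which $t$ can be made. Thus $x\in\Omega_t$ means that $x,x+g_t\in\Omega$ and, for some moves, that a specified room holds a token. We make three changes in turn.

*Step 1. Unit moves.* Take three copies $x^1,x^2,x^3$ of the coordinates, and three bits $p_t^1,p_t^2,p_t^3$ for each move. Write $[x,y]$ for the box spanned by $x$ and $y$. Let $W$ be the set of integer points at which bits of different moves are never on together, and

- if no bit is on, then $x^1=x^2=x^3\in\Omega$;
- if $p_t^1=1$, then $x^2=x^3\in\Omega_t$ and $x^1\in[x^3,x^3+g_t]$;
- if $p_t^2=1$, then $x^3\in\Omega_t$, $x^1=x^3+g_t$ and $x^2\in[x^3,x^1]$;
- if $p_t^3=1$, then $x^1=x^2\in\Omega_t+g_t$ and $x^3\in[x^1-g_t,x^1]$.

Move $t$ can be carried out along grid edges as follows. Switch on $p_t^1$ and advance $x^1$ by $g_t$. Switch on $p_t^2$, switch off $p_t^1$, and advance $x^2$. Switch on $p_t^3$, switch off $p_t^2$, advance $x^3$, and switch off $p_t^3$. Any point of $W$ with a bit on lies on such a route once we switch off all but one of its bits. Hence $W$ is connected.

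Define $\pi:W\to\Omega$ by $\pi=x^1$ if some $p_t^3$ is on, and $\pi=x^3$ otherwise. A grid edge that changes a copy does not change $\pi$, because the copy defining $\pi$ is tied to another by an equation. Switching $p_t^3$ moves $\pi$ along an edge of $G_n$ if $p_t^2$ is on. If $p_t^2$ is off, all three copies must agree and $\pi$ is unchanged. So $\pi$ does not increase graph distances.

Let $x_*$ be the coordinate of $x^1$ for room $5$ of level $n$. It is $0$ or $1$, and if it is $1$ then $\pi$ is final or adjacent to a final position. By Claim 4, an initial point of $W$ has graph distance at least $b_{n+1}-1\ge b_n^2$ from $\{x_*=1\}$.

It remains to describe $W$ linearly. The restrictions on the bits alone have at most two variables each. The conclusions in the four conditions above are lists of linear inequalities $\phi\le0$. Call a move *relevant* to $\phi$ if it changes a coordinate occurring in $\phi$. It suffices to impose the last three conditions for the inequalities to which $t$ is relevant, together with the token requirement of $t$, provided that we impose each inequality of the first condition whenever no bit of a relevant move is on.

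This gives an equivalent list of $O(n)$ implications of the form "if certain $O(1)$ bits have prescribed values, then $\phi\le0$". On $W$ every copy is within $1$ of $\pi$ in each coordinate, so $\phi\le c$ on $W$ for an absolute integer $c$. The implication can therefore be replaced by

$$\phi\le c\cdot(\text{the number of those bits not having their prescribed values}).$$

These $O(n)$ integral inequalities have coefficient vectors of bounded $\ell_1$-norm and right-hand sides $O(b_n)$.

*Step 2. Three variables per inequality.* We use auxiliary variables in a way that preserves connectivity, as is done for Boolean formulas in [GKMP09]. Write each of the $O(n)$ inequalities as $\xi_1+\dots+\xi_k\le\beta$, where $k=O(1)$, each $\xi_i$ is a variable or its negative, and repeated variables have the same sign. Replace it by

$$y_1\ge\xi_1,\qquad y_i\ge y_{i-1}+\xi_i\quad(2\le i\le k),\qquad y_k\le\beta,$$

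with new variables $y_i$. These are automatically $O(b_n)$.

The set of admissible $y$ is nonempty exactly when the old inequality holds. It is connected, since we can lower $y_1,y_2,\dots$ in turn to the partial sums. For two adjacent points of $W$, one of the two admissible sets contains the other. So the new set $W'$ is connected, and its projection to $W$ does not increase distances.

*Step 3. Subdivision.* Replace each coordinate $z_i$ of $W'$ by a block $z_i^1,\dots,z_i^q$. Define $S_0$ by

$$z_i^1\ge z_i^2\ge\dots\ge z_i^q\ge z_i^1-1,\tag{5}$$

$$(z_i^1-z_i^q)+(z_j^1-z_j^q)\le1\qquad(i\ne j),\tag{6}$$

together with all inequalities obtained from those of $W'$ by replacing each variable with any member of its block. At most one block is nonconstant, and $S_0$ is the graph $W'$ with every edge divided into $q$ edges. So it is connected and satisfies (a).

Taking block means sends a point of $S_0$ to a point on a vertex or edge of $W'$. A hop moves this point by at most $2/q<1$, while disjoint closed edges or vertices of the grid are at least $1$ apart. Hence a hop moves the vertex $(z_i^q)_i$ by graph distance at most $2$ in $W'$. This gives (c), with the last member of the block of $x_*$ as the new $x_*$.

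For (b), let $z\notin S_0$ be a lattice point. We find a valid inequality which $z$ violates by at least $1$ and whose normal has squared Euclidean length at most $2q/(q-1)$. If $z$ violates (5), we use that inequality.

Suppose $z$ satisfies (5) but violates (6). Then block $i$ has $k$ larger entries followed by $q-k$ smaller ones, for some $0<k<q$. Let $\mu_i$ be the linear form giving the mean of the first $k$ entries of this block minus the mean of the others, and define $\mu_j$ similarly. Then $\mu_i+\mu_j$ is at most $1$ on $S_0$ and equals $2$ at $z$. The form $\mu_i$ has squared length $\frac1k+\frac1{q-k}\le\frac q{q-1}$, and the same bound holds for $\mu_j$.

Otherwise, $z$ violates one of the remaining inequalities and has at most one nonconstant block. In that inequality, replace each variable from a constant block by its block mean. The result is an average of valid inequalities, and its value at $z$ is unchanged. Its normal has squared length at most $1+2/q<2$. ∎

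**Proof of the upper bound in Theorem 1(b).** Fix $q\ge3$ with $(q-1)/(2q)>\eta^2$. Choose $n$ proportional to $N$ so that $S_0$ fits in $\mathbb Z^N$, and set any unused coordinates to zero. Then $D=O(\sqrt N\,b_n)$ and $\ln|S_0|=O(N\log b_n)$. By (2) and Claim 5(c),

$$\lambda_{S_0}D^2=O\Big(\frac{N^3\log^2b_n}{b_n^2}\Big).$$

For large $N$ this is at most $1/b_n\le2^{-2^{n-2}}$. ∎

**Proof of Theorem 3.** Take $q=3$ and $n$ proportional to $N$, with $S_0\subset[-R,R]^{N-3}$, where $R=\Theta(b_n)$ is even. Let $a\cdot x\le\beta$ range over the inequalities of $S_0$, including $\pm x_i\le0$ for unused coordinates. Define $S$ to be the set of integer points $(x,w_1,w_2,w_3)$ with

$$|x_i|\le R,\qquad x_*\ge0,\qquad a\cdot x\le\beta+w_3,$$

$$0\le w_3\le w_2\le w_1\le16R,\qquad w_1\le2w_3+x_*.$$

All normals are integral and have length at most $\sqrt6<3$, so $S$ has clearance $1/3$. Since $S_0$ is nonempty, each $\beta\ge-4R$. Hence the inequalities $a\cdot x\le\beta+w_3$ are redundant when $w_3\ge8R$.

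We check that $S$ is connected. If $w_3=0$, then $x\in S_0$, and $w=0$ unless $x_*=1$. We can walk to a point with $x_*=1$ and then raise $w$ to $(1,1,1)$. If $w_3\ge1$, we can raise $w_2$ and then $w_3$ to $w_1$, and go on raising $w_1,w_2,w_3$ in turn until all equal $16R$. There $x$ ranges over a box.

A hop from $(x,0)$ ends at a point with $w_1+w_2+w_3\le2$, and hence with $w_3=0$. So a sequence of hops starting at the point in Claim 5(c) remains in $S_0\times\{0\}$ for as long as $x_*=0$. Thus $S$ has two points at least $b_n^2/2$ hops apart. Since $R\le D\le16R\sqrt N$, inequality (2) gives

$$\lambda_S=O(N^2R^{-4}\log^2R)=D^{-4+o(1)}.$$

Finally, $K=\operatorname{conv}S$ contains the cube of side $R$ whose center has $x_*=R/2$, all other $x_i=0$, and $w=(15R,13R,11R)$. This supplies the ball. With that center as origin, $[-\frac12,\frac12]^N\subset R^{-1}K$. Therefore both $M$ and the union of the unit cubes centered on $S$ lie between $(1-1/R)K$ and $(1+1/R)K$. As $N/R\to0$, the ratio of their volumes tends to $1$. ∎

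## 8. Tables and knapsacks

The families considered in [CGY] are ordinary, restricted and symmetric contingency tables, compositions, and knapsack solutions. Fix the shape of the table, the number of parts, or the knapsack weights, and fix any finite set of moves. After choosing a basis for the lattice of integer solutions of the homogeneous equations, each family has the form $\{x:Ax\le\beta\}$, with only $\beta$ depending on the prescribed sums.

Theorem 2 then shows that the lazy Neumann walk converges in $O(D^2)$ steps whenever it is irreducible, uniformly over the prescribed sums. These sums need not be large, and the moves need not form a Markov basis.

Our slow examples were built for the purpose, and we do not claim that the particular polynomial bounds stated in [CGY] for these families are false. Theorem 3 shows that a proof of such bounds has to use more than convexity, clearance, connectivity and a large inscribed ball.
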